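# Computing the Entropy Rate of a Hidden Markov Model by Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the entropy rate of any hidden Markov model with $k$ states and a description of length $N$ can be computed to $b$ bits in deterministic time $\mathrm{poly}(N)\,(kb)^{O(k)}$. No positivity, irreducibility or mixing assumption is needed, and the answer is read off a single ridge regression. The starting point is Bach's treatment of the Kullback-Leibler (KL) divergence as a mixture of least-squares problems, which we solve with polynomial potentials to exponentially small relative error. The same tool computes the KL, Hellinger and Jensen-Shannon divergences between two finite-horizon models to $b$ significant bits in time $(Nb)^{O(k)}$. Both problems are NP-hard when $k$ is unbounded, and under the exponential time hypothesis the exponent must grow linearly with $k$.

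## 1 Introduction

A hidden Markov model with $k$ states and finite alphabet $\mathcal Y$ consists of an initial distribution $\pi\in\mathbb R^k$ and nonnegative $k\times k$ matrices $(M_y)_{y\in\mathcal Y}$ whose sum $M$ is stochastic. It gives the word $w=w_1\cdots w_n$ the probability $P(w)=\pi^\top M_{w_1}\cdots M_{w_n}\mathbf 1$. Its entropy rate is

$$h=\lim_{n\to\infty}\frac1n\sum_{w\in\mathcal Y^n}P(w)\log\frac1{P(w)}.$$

Evaluating $h$ is an old problem, going back to Blackwell [1] and surveyed in [2]. No general finite formula is known. Enumeration and simulation take time exponential in the number $b$ of correct bits. Faster methods need the filter to forget its initial condition at a uniform rate, and they deteriorate when transitions are rare or forbidden.

This paper answers the following question: *for a fixed number of states, can $h$ be computed in time polynomial in $b$ and in the length of the input, for every model?* Throughout, the parameters are rationals written in binary with total length $N$, time means bit operations, and $b\geqslant2$.

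**KL as a mixture of least-squares problems.** Our tool comes from Bach [3], who uses it to estimate density ratios from samples. For a probability measure $\nu$ on $[0,1]$ and numbers $p,q\geqslant0$, let

$$d_f(p,q)=\frac12\int_0^1\frac{(p-q)^2}{\rho p+(1-\rho)q}\,d\nu(\rho)=\int_0^1\sup_{u\in\mathbb R}\Big\{u(p-q)-\frac{u^2}2\big(\rho p+(1-\rho)q\big)\Big\}\,d\nu(\rho),\tag{1}$$

with $0/0=0$ and $c/0=\infty$ for $c>0$. Then $D_f(P\|Q)=\sum_w d_f(P(w),Q(w))$ is the $f$-divergence with $f(t)=d_f(t,1)$. Up to normalization, this covers all operator-convex $f$ [4], including the Hellinger, Jensen-Shannon and Pearson divergences. The choice $d\nu=2(1-\rho)d\rho$ gives the KL integrand

$$d(p,q)=p\log(p/q)-p+q.$$

The idea of [3] is to restrict the potential $u$ in (1) to a linear space of features. The result is a lower bound that depends only on moments.

**From potentials to algorithms.** In a hidden Markov model, the probability of any future is a nonnegative linear form in the forward vector. We show in Sec. 2 that polynomial potentials on dyadic boxes solve all the least-squares problems in (1) almost exactly, for all such forms at once. Exponentially many futures are thus summarized by polynomially many numbers.

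**Entropy rates.** In Sec. 3 we apply this to the Poisson equation of the filter, which gives our main result (Prop. 3). Its error bound does not involve the entries of the model. The reason is that the part of the solution that grows with the mixing time is linear, and linear functions are represented exactly.

**Divergences and lower bounds.** Sec. 4 treats divergences over a finite horizon. Sec. 5 shows that the exponent $O(k)$ is optimal for both problems under the exponential time hypothesis (ETH).

**Related work.** Birch's bounds [5] converge to $h$, exponentially fast under positivity, but the $n$-th bound enumerates $|\mathcal Y|^n$ words. Simulation [6] has the usual Monte Carlo cost, of order $4^b$. Analyticity and asymptotic expansions of $h$ are known in particular regimes [7, 8].

The closest earlier results concern strictly positive matrices. Pollicott's determinant method [9, 10] reaches $b$ bits in time $\exp(O(b^{1-1/k}))$. Exponentially convergent discretizations of transfer operators [11, 12] lead to a cost polynomial in $b$ for a fixed contracting system. In both cases the constants depend on the contraction. We know of no earlier algorithm that is polynomial in both $N$ and $b$, even for two states.

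For divergences, the relative entropy of probabilistic automata is tractable in the unambiguous case and PSPACE-hard in general [13]. Recent work concentrates on total variation. It is #P-hard to compute exactly for product distributions [14], but admits relative-error schemes polynomial in $2^b$ for products [15] and for mixtures with a fixed number of components [16, 17]. With randomization, any number of components is allowed [18].

Several of our ingredients are classical. These are polynomial approximation on geometrically graded boxes [19], least-squares fitting of Bellman residuals [20], moment-preserving recombination [21], and packing constraints into integers [22]. Pruning after each symbol follows the pattern of [15, 17, 18].

## 2 Polynomial potentials

A *box* is a product of sets, each equal to $\{0\}$ or to an interval $[t,2t]$ with $t>0$. A *positive form* is an affine function whose coefficients, including the constant term, are nonnegative. Proofs for this section are in App. A.

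**Proposition 1 (Relative approximation).** *Let $p,q$ be positive forms, let $r\geqslant1$ be an integer, and let $f$ be as in (1). On any box, either $d_f(p,q)$ is identically infinite, or there is a polynomial $G$ of degree at most $2r+1$ such that*

$$(1-9^{-r})\,d_f(p,q)\leqslant G\leqslant d_f(p,q).$$

For KL alone, an additive bound would also follow by expanding the logarithm. The mixture (1) gives a relative bound, uniform in $f$, however small $p-q$ is.

### 2.1 Interpolation nodes

Take the $2r+2$ Chebyshev points of the first kind in each interval $[2^{-j},2^{1-j}]$, for $1\leqslant j\leqslant7r$. Let $\mathcal Z\subset[0,1]^k$ be the $k$-th Cartesian power of this set, so that $|\mathcal Z|\leqslant(28r^2)^k$. Put

$$\Lambda=(2r)^k,\qquad\varepsilon=3\Lambda\,9^{-r}.$$

Call a pair $(p,q)$ of positive forms *admissible* if $p\leqslant q$ on $[0,1]^k$, and call $q(\mathbf 1)$ its *size*.

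**Proposition 2 (Interpolation).** *For each $x\in[0,1]^k$ there are numbers $(c_z(x))_{z\in\mathcal Z}$, with $\sum_z|c_z(x)|\leqslant\Lambda$, such that every admissible pair satisfies*

$$\Big|d(p(x),q(x))-\sum_{z\in\mathcal Z}c_z(x)\,d(p(z),q(z))\Big|\leqslant\varepsilon\,q(\mathbf 1).$$

## 3 Closed-form approximation of the entropy rate

For $x\in\mathbb R_+^k$, write $|x|=x^\top\mathbf 1$. For a word $w\in\mathcal Y^n$, write $v_w=M_{w_1}\cdots M_{w_n}\mathbf 1$. Define

$$H_n(x)=\sum_{w\in\mathcal Y^n}x^\top v_w\log\frac{|x|}{x^\top v_w},\qquad(T\phi)(x)=\sum_{y\in\mathcal Y}\phi(M_y^\top x).$$

When $|x|=1$, $H_n(x)$ is the entropy of the first $n$ symbols under the initial distribution $x$. The operator $T$ is the transition operator of the filter, in homogeneous form.

**Regression problem.** We use the features $\varphi_a(x)=d(x^\top a,|x|)$, for $a\in[0,1]^k$. For $\beta=(\theta,\lambda)\in\mathbb R^{\mathcal Z}\times\mathbb R^k$, define the residual

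$$R_\beta(x)=H_1(x)+\sum_{a\in\mathcal Z}\theta_a\,(T\varphi_a-\varphi_a)(x)-x^\top\lambda .$$

Let $\hat\beta=(\hat\theta,\hat\lambda)$ minimize

$$J(\beta)=\sum_{z\in\mathcal Z}R_\beta(z)^2+\varepsilon^2\|\beta\|_2^2.\tag{2}$$

The vector $(R_\beta(z))_{z\in\mathcal Z}$ has the form $g+A\beta$, so $\hat\beta=-(A^\top A+\varepsilon^2I)^{-1}A^\top g$. Finally, let $\bar\pi=\lim_n\frac1n\sum_{j<n}(M^\top)^j\pi$, which equals $\pi$ for a stationary model.

**Proposition 3 (Entropy rate).** *Let $\delta_r=|\mathcal Y|\,(10r)^{5k}\,9^{-r}$, and assume $\delta_r\leqslant1$. For every hidden Markov model with $k$ states,*

$$|h-\bar\pi^\top\hat\lambda|\leqslant\delta_r.$$

*Consequently, $h$ can be computed to within $2^{-b}$ in deterministic time $\mathrm{poly}(N)\,(kb)^{O(k)}$.*

The proof is in App. B. Three comments are in order.

- The nodes, the features and the ridge parameter depend only on $k$ and $r$. The matrices $M_y$ may be sparse or singular, and $M$ may be periodic or reducible.
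- The usual Poisson equation has a constant in place of $x^\top\lambda$. Allowing a linear term is what removes the mixing time from the bound.
- The information rate of a finite-state channel with finite alphabets and Markov input is a signed sum of three entropy rates. It is therefore computable in the same time, with $k$ the number of joint states. This includes the capacity of the Gilbert-Elliott channel [23].

## 4 Divergences over a finite horizon

We now let the matrices depend on time. The matrices of all $n$ steps are listed in the input. Mixtures of $k$ product distributions are the special case in which the hidden state never changes.

**Proposition 4 (Divergences).** *Let $P,Q$ be the laws on $\mathcal Y^n$ of two such models with at most $k$ states each. In deterministic time $(Nb)^{O(k)}$, one can compute a set $S\subset\mathcal Y^n$ and positive rational weights $(\omega_w)_{w\in S}$ such that, for all $f$ as in (1) simultaneously,*

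$$e^{-2^{-b}}D_f(P\|Q)\leqslant\sum_{w\in S}\omega_w\,d_f(P(w),Q(w))\leqslant e^{2^{-b}}D_f(P\|Q).$$

The proof is in App. C. The values $0$ and $\infty$ are included. Evaluating the sum gives the KL, Hellinger or Jensen-Shannon divergence to any prescribed number of significant bits, in polynomial time for fixed $k$.

## 5 Lower bounds

The dependence on $k$ cannot be removed, and the exponent has the right order. The proof is in App. D.

**Proposition 5 (Hardness).** *Consider the following problems.*

*(a) Given a hidden Markov model with $k$ states, and $b$ in unary, compute $h$ to within $2^{-b}$.*

*(b) For a fixed $f$ as in (1), given two mixtures of $k$ full-support product distributions on a Boolean cube, approximate $D_f(P\|Q)$ within a factor $2$.*

*Both are NP-hard when $k$ is part of the input. Under ETH, there is an absolute constant $c>0$ such that, for every fixed $k\geqslant4$, problem (a) cannot be solved in time $O((N+b)^{ck})$ and problem (b) cannot be solved in time $O(N^{ck})$.*

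These divergences thus behave in the opposite way to total variation. For total variation, high precision is hard with a single component [14], while moderate precision is easy with many [18]. For the divergences (1), high precision is easy with few components, while even a constant factor is hard with many.

## 6 Conclusion

Under ETH, the entropy rate of a $k$-state hidden Markov model has complexity $(N+b)^{\Theta(k)}$, and the upper bound holds unconditionally for every model. It comes from solving the least-squares problems behind the KL divergence with polynomial potentials.

We have not optimized the constants or tested the method numerically. We also have not treated the KL rate between two different models over an infinite horizon. There the pairs of forms need not be admissible, so Prop. 2 does not apply as it stands.

## A Proof of the approximation results from Sec. 2

### A.1 Relative approximation (Prop. 1)

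On a box, a positive form takes values in $[\ell_0,2\ell_0]$, where $\ell_0$ is its value at the lower corner. So it is either identically zero or everywhere positive.

If $p$ and $q$ both vanish, take $G=0$. If exactly one vanishes, then $d_f(p,q)$ is a constant multiple, possibly infinite, of the other, and the claim holds.

Otherwise, put $\ell_\rho=\rho p+(1-\rho)q$. Let $c_\rho>0$ be $3/2$ times its value at the lower corner, and set $e_\rho=1-\ell_\rho/c_\rho$. Then $|e_\rho|\leqslant1/3$ on the box. The optimal potential in (1) is $(p-q)/\ell_\rho$. We use instead the polynomial of degree at most $r$

$$u_\rho=\frac{p-q}{c_\rho}\sum_{j=0}^{r-1}e_\rho^{\,j}=\frac{p-q}{\ell_\rho}\,(1-e_\rho^{\,r}).$$

Its objective value is

$$u_\rho(p-q)-\frac{u_\rho^2}2\,\ell_\rho=\frac{(p-q)^2}{2\ell_\rho}\,(1-e_\rho^{\,2r}).$$

The left side is a polynomial of degree at most $2r+1$ whose coefficients are continuous in $\rho\in[0,1]$. Let $G$ be its integral against $\nu$. The claim follows from $0\leqslant e_\rho^{2r}\leqslant9^{-r}$. ∎

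### A.2 Interpolation (Prop. 2)

Let $\tau=2^{-7r}$ and $x_i'=\max\{x_i,\tau\}$. Choose a product of the intervals $[2^{-j},2^{1-j}]$, $j\leqslant7r$, that contains $x'$. Let $c_z(x)$ be the tensor-product Lagrange coefficients at $x'$ for the nodes in this box, and zero for all other nodes.

These coefficients reproduce polynomials of degree at most $2r+1$. The Lebesgue constant of $2r+2$ Chebyshev points is at most $1+\frac2\pi\log(2r+2)\leqslant2r$ [24]. Hence $\sum_z|c_z(x)|\leqslant\Lambda$.

By homogeneity, we may assume $q(\mathbf 1)=1$. Then $0\leqslant d(p,q)\leqslant q\leqslant1$ on the cube. By Prop. 1, the interpolation error at $x'$ is at most $(1+\Lambda)9^{-r}$.

It remains to compare $x$ with $x'$. Along the segment between them, $p$ and $q$ are nondecreasing, and each increases by at most $\tau$. If $p$ vanishes on the whole segment, then $d(p,q)=q$ changes by at most $\tau$. Otherwise, in the interior of the segment,

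$$|\partial_pd|=\log(q/p)\leqslant p^{-1/2},\qquad|\partial_qd|=1-p/q\leqslant1.$$

In both cases $d(p,q)$ changes by at most $2\sqrt\tau+\tau\leqslant3\cdot9^{-r}$. The total error is at most $(4+\Lambda)9^{-r}\leqslant\varepsilon$, since $\Lambda\geqslant2$. ∎

## B Proof of the entropy-rate bound (Prop. 3)

We use four elementary facts.

1. If $|\phi(x)|\leqslant\delta|x|$ on $\mathbb R_+^k$, then the same holds for $T\phi$, because $\sum_y|M_y^\top x|=|x|$.
2. $T$ maps the linear function $x^\top\lambda$ to $x^\top M\lambda$.
3. The chain rule for entropy gives $H_{n+1}=H_1+TH_n$, with $H_0=0$.
4. We have $0\leqslant H_n(x)-\sum_ix_iH_n(e_i)\leqslant|x|\log k$, where $(e_i)$ is the canonical basis. Indeed, for $|x|=1$ this difference is the mutual information between the initial state and the first $n$ symbols.

Moreover, $\varphi_a(x)$ and $T\varphi_a(x)$ both lie in $[0,|x|]$. Let $m=|\mathcal Z|+k\leqslant2(28r^2)^k$ be the number of unknowns, and note that $\varepsilon\leqslant\delta_r\leqslant1$.

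### B.1 Existence of a small approximate solution

For each word with $v_w\neq0$, write $v_w=s_wa_w$, where $s_w=\|v_w\|_\infty$ and $a_w\in[0,1]^k$. Since $\sum_{w\in\mathcal Y^j}v_w=\mathbf 1$, we have $\sum_{w\in\mathcal Y^j}s_w\leqslant k$ for every $j$. The identity $p\log(q/p)=q-p-d(p,q)$ gives

$$H_j(x)=\sum_ws_w\,x^\top\Big(\mathbf 1-a_w+a_w\log\frac1{s_w}\Big)-\sum_ws_w\,\varphi_{a_w}(x).\tag{3}$$

The first sum is linear in $x$. The second has total weight at most $k$, whatever $j$ is.

For fixed $x\in\mathbb R_+^k$, the forms $a\mapsto x^\top a$ and $a\mapsto|x|$ are an admissible pair of size $|x|$. Applying Prop. 2 in the variable $a$ yields

$$\Big|\varphi_a(x)-\sum_{z\in\mathcal Z}c_z(a)\varphi_z(x)\Big|\leqslant\varepsilon|x|.\tag{4}$$

Choose $n\geqslant1$ with $(\log k)/n\leqslant k\varepsilon$, and let $\Psi=\frac1n\sum_{j<n}H_j$. By (3) and (4),

$$\Psi=\text{(a linear function)}+\sum_{a\in\mathcal Z}\theta_a^\ast\varphi_a+E,\qquad\|\theta^\ast\|_1\leqslant k\Lambda,\quad|E(x)|\leqslant k\varepsilon|x|.$$

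By fact 3, $H_1+T\Psi-\Psi=H_n/n$. By fact 4, this is within $k\varepsilon|x|$ of a linear function. Facts 1 and 2 then give a vector $\lambda^\ast$ such that $\beta^\ast=(\theta^\ast,\lambda^\ast)$ satisfies

$$|R_{\beta^\ast}(x)|\leqslant3k\varepsilon|x|\qquad\text{on }\mathbb R_+^k.$$

Evaluating at $x=e_i$ shows $|\lambda_i^\ast|\leqslant\log|\mathcal Y|+k\Lambda+3k$. Hence $\|\beta^\ast\|_1\leqslant6k^2|\mathcal Y|\Lambda$. Since $|z|\leqslant k$ on $\mathcal Z$, the objective (2) satisfies

$$J(\hat\beta)^{1/2}\leqslant J(\beta^\ast)^{1/2}\leqslant\eta,\qquad\eta:=9k^2|\mathcal Y|\Lambda\sqrt m\,\varepsilon.\tag{5}$$

### B.2 From the nodes to the whole cone

By (5), $\max_{z\in\mathcal Z}|R_{\hat\beta}(z)|\leqslant\eta$ and $\varepsilon\|\hat\beta\|_1\leqslant\sqrt m\,\eta$.

The function $R_{\hat\beta}$ is a linear combination of terms $d(p,q)$ with admissible pairs:

- $\varphi_a$ has size $k$.
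- $T\varphi_a=\sum_yd(x^\top M_ya,\,x^\top M_y\mathbf 1)$ has total size $\mathbf 1^\top M\mathbf 1=k$.
- $x_i=d(0,x_i)$ has size $1$.
- $H_1=\sum_y\big[d(0,x^\top(\mathbf 1-v_y))-d(x^\top v_y,|x|)\big]$ has total size at most $2k|\mathcal Y|$.

We now apply Prop. 2 in the variable $x$. For all $x\in[0,1]^k$,

$$|R_{\hat\beta}(x)|\leqslant\Lambda\eta+2k\sqrt m\,\eta+2k|\mathcal Y|\varepsilon\leqslant29k^3|\mathcal Y|\Lambda^2m\,\varepsilon\leqslant174k^3|\mathcal Y|(224r^5)^k\,9^{-r}\leqslant\delta_r.$$

The last step uses $174k^3\leqslant174^k$ and $174\cdot224\leqslant10^5$. Since $R_{\hat\beta}$ is homogeneous of degree one and the cube contains the simplex, $|R_{\hat\beta}(x)|\leqslant\delta_r|x|$ on $\mathbb R_+^k$.

### B.3 Averaging along the filter

Let $\Phi=\sum_a\hat\theta_a\varphi_a$. Apply $\frac1n\sum_{j<n}T^j$ to $R_{\hat\beta}$ and evaluate at $\pi$. Facts 1 to 3 give, for every $n$,

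$$\Big|\frac{H_n(\pi)}n+\frac{T^n\Phi(\pi)-\Phi(\pi)}n-\frac1n\sum_{j<n}\pi^\top M^j\hat\lambda\Big|\leqslant\delta_r.$$

The second term is at most $2\|\hat\theta\|_1/n$ in absolute value. The average in the third term tends to $\bar\pi^\top\hat\lambda$. So every limit point of $H_n(\pi)/n$ lies within $\delta_r$ of $\bar\pi^\top\hat\lambda$. As $\delta_r\to0$ when $r\to\infty$, this proves both that $h$ exists and that it satisfies the stated bound.

### B.4 Running time

We have $\delta_r\leqslant2^{-b-1}$ for some $r=O(b+\log|\mathcal Y|+k\log2k)$.

The vector $\bar\pi$ is the unique solution of $M^\top\bar\pi=\bar\pi$ with $\pi-\bar\pi\in\mathrm{range}(I-M^\top)$. It is found by rational linear algebra in time $\mathrm{poly}(N)$.

The entries of $A$ and $g$ are bounded by $k|\mathcal Y|$. They are sums of elementary expressions in linear forms at the nodes, and each such form is zero or at least $2^{-N-14r}$. So each entry can be computed to $t$ bits in time $\mathrm{poly}(N,r,t)$.

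The inequality $A^\top A+\varepsilon^2I\succcurlyeq\varepsilon^2I$ survives any rounding of $A$. Thus $\hat\beta$ is a Lipschitz function of these bounded entries, with a constant polynomial in $m$, $|\mathcal Y|$ and $1/\varepsilon$. It suffices to round the entries to $O(r+\log m)$ bits and solve the rounded system exactly.

The total time is $\mathrm{poly}(N)\,r^{O(k)}$. Using $(\log t)^j\leqslant j^jt$ for $t\geqslant1$ to absorb the powers of $\log|\mathcal Y|$, this is $\mathrm{poly}(N)\,(kb)^{O(k)}$. ∎

## C Proof of the finite-horizon result (Prop. 4)

For a prefix $w$ of length $t$, let $x_w\in[0,1]^{2k}$ stack the forward vectors of the two models. Its coordinates are the joint probabilities of $w$ and the current state. For each suffix $w'$, we have $P(ww')=p_{w'}(x_w)$ and $Q(ww')=q_{w'}(x_w)$ for positive forms $p_{w'},q_{w'}$. Define

$$V_t(x)=\sum_{w'\in\mathcal Y^{n-t}}d_f(p_{w'}(x),q_{w'}(x)).$$

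Then

$$V_0(x_\emptyset)=D_f(P\|Q),\qquad V_t(x_w)=\sum_yV_{t+1}(x_{wy}),\qquad V_n(x_w)=d_f(P(w),Q(w)).$$

Summing Prop. 1 over suffixes shows that, on each box, either $V_t$ is identically infinite, or some polynomial of degree at most $2r+1$ lies between $(1-9^{-r})V_t$ and $V_t$. The algorithm never needs to compute this polynomial.

**Algorithm.** Choose $r=O(b+\log n)$ with $2n\,9^{-r}\leqslant2^{-b}$. Start from the empty word with weight $1$, and repeat the following steps $n$ times.

1. Replace each word by all its one-symbol extensions, each with the same weight.
2. Assign each word $w$ to one box containing $x_w$ whose sides are $\{0\}$ or $[2^{-j},2^{1-j}]$, with $1\leqslant j\leqslant N$.
3. In each box, consider all nonnegative weight vectors that give the same value as the current weights to $\sum_w\omega_wx_w^\alpha$, for every monomial $x^\alpha$ of degree at most $2r+1$. Move to a vertex of this polytope and discard the words of weight zero.

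Step 2 is possible because all coordinates have a common denominator of at most $2^N$, namely the product of the input denominators.

**Accuracy.** Step 1 preserves $\sum_w\omega_wV_t(x_w)$ as $t$ increases by one. Step 3 preserves, in each box, the total weight and the weighted sum of every polynomial of degree at most $2r+1$. An infinite value therefore stays infinite, and a finite one changes by a factor between $1-9^{-r}$ and its inverse. After $n$ rounds, the overall factor lies between $e^{-2n9^{-r}}$ and $e^{2n9^{-r}}$, as required. The algorithm does not depend on $f$.

**Running time.** There are at most $(N+1)^{2k}$ boxes. A vertex has at most $(2r+2)^{2k}$ nonzero coordinates, so the list always has $(Nb)^{O(k)}$ words. Vertices are found by linear programming in polynomial time.

It remains to bound the size of the weights. After clearing denominators, the constraint matrices have integer entries of $O(rN)$ bits, independently of the weights. By Cramer's rule, one round multiplies the common denominator of the weights by one minor of such a matrix per box. This adds $(Nb)^{O(k)}$ bits per round. The weights are at most $|\mathcal Y|^n$, so all numbers have $(Nb)^{O(k)}$ bits. ∎

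## D Proof of the lower bounds (Prop. 5)

We reduce from Exact Cover. Given nonempty subsets $S_1,\dots,S_n$ of a set $U$ of size $m$, one must decide whether some of them partition $U$. In this appendix, $m$ and $n$ refer to this instance.

The problem is NP-hard [22]. Under ETH, there is $c_0>0$ such that it has no algorithm running in time $2^{c_0m}\mathrm{poly}(m,n)$. This follows from the sparsification lemma [25] and the standard linear-size reductions from 3-SAT to 1-in-3-SAT to Exact Cover. The last reduction has one element per variable and per clause, and one set per literal.

### D.1 Encoding

Fix $s\geqslant1$ and split $U$ into groups $U_1,\dots,U_s$ of size at most $\mu=\lceil m/s\rceil$. Give the elements of each group the values $1,2,4,\dots$. Let $A_{ji}<2^\mu$ be the total value of $S_i\cap U_j$. For a finite word $w$ over $\{1,\dots,n\}$, put

$$\|w\|=\sum_t|S_{w_t}|,\qquad L_j(w)=\sum_tA_{jw_t}-\big(2^{|U_j|}-1\big).$$

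The word $w$ lists an exact cover if and only if $\|w\|=m$ and all $L_j(w)$ vanish. Indeed, writing $2^{|U_j|}-1$ as a sum of powers of two takes at least $|U_j|$ terms, with equality only for its binary expansion.

Let $K$ be the least integer with $2^K\geqslant24(2s+4)(n+1)^{m+1}$, and let $\gamma=2^{-K2^\mu}$. Define

$$B(w)=\gamma^{\|w\|},\qquad W(w)=B(w)\Big[\gamma^{2(\|w\|-m)}+\sum_{j=1}^s\big(2^{KL_j(w)}+2^{-KL_j(w)}\big)\Big].$$

If $w$ lists an exact cover, then $W=(2s+1)B$, so

$$\frac{B^2}{W+3B}=\Delta,\qquad\Delta:=\frac{\gamma^m}{2s+4}.\tag{6}$$

Suppose now that no exact cover exists. Then $B^2/W$ is at most

- $\gamma^{2m-\|w\|}\leqslant\gamma^{m+1}$ when $\|w\|<m$;
- $2^{-K}\gamma^m$ when $\|w\|=m$;
- $\gamma^{\|w\|}$ when $\|w\|>m$.

At most $(n+1)^i$ words have $\|w\|\leqslant i$. Since $\gamma\leqslant2^{-K}$ and $(n+1)\gamma\leqslant1/2$,

$$\sum_w\frac{B^2}W\leqslant3(n+1)^{m+1}2^{-K}\gamma^m\leqslant\frac\Delta8.\tag{7}$$

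For $\xi\in\{0,1\}$ and $\sigma\in\{-1,1\}$, let

$$P_\xi(w,\sigma)=\frac{W(w)+(2+\xi\sigma)B(w)}C,$$

where the normalizing constant $C$ does not depend on $\xi$. The mixture (1) shows that

$$\frac{(p-q)^2}{2\max\{p,q\}}\leqslant d_f(p,q)\leqslant\frac{(p-q)^2}{2\min\{p,q\}}.$$

Together with (6) and (7), this gives, for every $f$,

$$D_f(P_1\|P_0)\geqslant\frac\Delta C\ \text{ if a cover exists},\qquad D_f(P_1\|P_0)\leqslant\frac\Delta{8C}\ \text{ otherwise}.\tag{8}$$

Finally, $W+2B$ is a sum of $2s+2$ terms of the form $\alpha_j\prod_tp_j(w_t)$, the last one being $2B$. All the numbers $\alpha_j$ and $p_j(i)$ are positive rationals with $2^\mu\mathrm{poly}(m,n,s)$ bits, and $p_j(i)\leqslant\gamma\,2^{K(2^\mu-1)}=2^{-K}$.

### D.2 Entropy rates

Let $\tau_j=1-\sum_ip_j(i)\geqslant1/2$, so that $C=2\sum_j\alpha_j/\tau_j$. Let $\pi_j$ be proportional to $\alpha_j/\tau_j$.

Define a model with $2s+2$ states, started from $\pi$. In state $j$, it emits $i$ with probability $p_j(i)$ and stays in $j$. With the remaining probability $\tau_j$, it emits one of two terminal symbols $\sigma=\pm1$, distinct from the letters $i$, and redraws its state from $\pi$. The symbol $\sigma$ is uniform, except in the last state, where it has probability $(2+\xi\sigma)/4$.

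The output is a concatenation of independent self-delimiting blocks with law $P_\xi$. Their lengths have geometric tails and mean $\bar\ell=\sum_j\pi_j/\tau_j\leqslant2$. By Wald's identity and the renewal theorem, the entropy rate is $h_\xi=H(P_\xi)/\bar\ell$.

The function $\log P_0$ depends only on $w$, which has the same law under $P_0$ and $P_1$. Therefore

$$\bar\ell\,(h_0-h_1)=H(P_0)-H(P_1)=D_{\rm KL}(P_1\|P_0).$$

The numbers $\bar\ell$, $C$ and $\Delta$ are known rationals. By (8), computing $h_0$ and $h_1$ to $b=O(\log(C/\Delta))$ bits decides the instance. Both $N$ and $b$ are at most $2^\mu\mathrm{poly}(m,n,s)$.

### D.3 Mixtures of product distributions

Restrict $w$ to strictly increasing words, identify these with points of $\{0,1\}^n$, and renormalize. Then $P_0$ and $P_1$ are mixtures of $2s+2$ full-support product distributions on $\{0,1\}^n\times\{-1,1\}$.

Every exact cover has an increasing listing, and the sum in (7) can only decrease. So (8) still holds with the new normalizing constant, which is again a known rational. An approximation within a factor $2$ decides the instance.

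### D.4 Choice of the number of groups

With $s=m$, both reductions run in polynomial time, which proves NP-hardness.

For fixed $k\geqslant4$, take $s=\lfloor(k-2)/2\rfloor$, so that $2s+2\leqslant k\leqslant5s$, and duplicate a state if necessary. An algorithm with exponent $ck$, together with the reduction, would solve Exact Cover in time

$$2^{5cm+O(m/s)}\,\mathrm{poly}(m,n).$$

For $c\leqslant c_0/10$, this contradicts ETH once $k$ exceeds an absolute constant $k_0$. If we also require $c<1/k_0$, the cases $k\leqslant k_0$ follow because the input must be read. ∎
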